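# Sparse Invariant Risk Minimization Needs Exponentially Many Samples in Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparsity constraint turns Invariant Risk Minimization (IRM) (Arjovsky et al., 2020) into a feature selection method. For least squares, its reported sample complexity is polynomial in the sparsity and logarithmic in the dimension (Du and Banerjee, 2025). We determine its sample complexity under the logistic loss, up to polynomial factors, in a Gaussian model with invariant, spurious and random features. First, the minimax penalty needs $\mathrm e^{\Lambda}$ samples, where $\Lambda$ is an explicit exponent that grows linearly with the sparsity in the standard model. Second, the IRMv1 penalty needs $\mathrm e^{2\Lambda}$ samples, so using it as a proxy squares the sample size. Both thresholds can be exponentially larger than the sample size at which the data stop being separable. Third, no rule that competes with every exactly invariant predictor can improve on the exponent $\Lambda$. Finally, discarding the feature sets that fit too well restores a polynomial sample size for both penalties.

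## 1 INTRODUCTION

IRM looks for features on which one predictor is optimal in every training environment. Sparse IRM (Zhou et al., 2022) limits the search to $s$ features, so that the model cannot satisfy this requirement by memorizing the data. Du and Banerjee (2025) study two penalties for the problem. The minimax penalty measures the excess risk in each environment, and IRMv1 replaces it with a squared gradient norm. They give polynomial sample bounds for least squares. Their Appendix D suggests that the same bound holds for logistic regression, once restricted strong convexity and smoothness are verified.

Sparse IRM is mostly evaluated on classification tasks, which leads us to ask: *how many samples does it need to select the invariant features of a classifier, and does the choice of penalty matter?*

The answer differs from the one for regression. Several moderately informative spurious features can together almost determine the label. Their optimal coefficients may differ greatly between environments, but only a few examples lie close enough to the decision boundary to reveal this. The truly invariant features, meanwhile, incur a penalty from sampling noise.

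Our contributions are as follows.

- **Matching bounds.** Up to polynomial factors, the sample complexity is $\mathrm e^{\Lambda}$ for the minimax penalty and $\mathrm e^{2\Lambda}$ for IRMv1 (Theorems 1 and 2). The lower bounds hold for all penalty weights simultaneously.
- **Failure without interpolation.** Sparse separability ends at $\mathrm e^{\Lambda_0}$ samples, and $\Lambda$ can be almost $4\Lambda_0$ (Propositions 2 and 3). Making the environments more different can increase $\Lambda$.
- **Optimality.** The minimax penalty has the best exponent among all rules that do not pass over a better-fitting invariant predictor (Theorem 3).
- **A remedy.** A screening step removes the exponential factor (Theorem 4).

## 2 RELATED WORK

**Sparse invariant learning:** Zhou et al. (2022), Fan et al. (2024) and Du and Banerjee (2025) analyze linear regression. The closest result for classification is due to Feng et al. (2026), who prove support recovery for a sparse gradient penalty in a broad class of generalized linear models. Their sufficient sample size depends on the smallest population penalty of a spurious support, which they assume to be positive. The bounds of Ahuja et al. (2021) involve a similar separation constant. We show that such constants can be exponentially small, and we find the sample size that is actually needed (see Remark 3).

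**Failures of IRM:** Rosenfeld et al. (2021) construct a nonlinear predictor whose population penalty is exponentially small in the number of spurious features. This is the closest precedent for our mechanism, although it does not give a sample complexity. Kamath et al. (2021) observe that sampling noise can disqualify the invariant predictor. Lin et al. (2022) and Wald et al. (2023) attribute failures to overfitting and interpolation, whereas our lower bounds persist long after interpolation becomes impossible. The barriers of Gu et al. (2025) and Zhou et al. (2026) are computational, whereas ours apply to exhaustive search.

## 3 PROBLEM SETTING

### 3.1 DATA GENERATION

We observe $n$ independent samples from each of $E\ge2$ independent environments. In environment $e$, the label $y$ is uniform on $\{\pm1\}$. Given $y$, the vector $x\in\mathbb R^d$, with $d\ge2$, has three independent blocks:
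$$
x_{\rm inv}\sim N(y\mu_{\rm inv},\Sigma_{\rm inv}),\qquad x_{\rm sp}\sim N(y\zeta^e,\Sigma^e_{\rm sp}),\qquad x_{\rm r}\sim N(0,\Sigma_{\rm r}).\tag{1}
$$
Write $\sigma(z)=1/(1+\mathrm e^{-z})$ and $\gamma=2\Sigma_{\rm inv}^{-1}\mu_{\rm inv}$. Then $P(y\mid x_{\rm inv})=\sigma(y\gamma^\top x_{\rm inv})$ in every environment. With $\zeta^e=\zeta$ and diagonal $\Sigma^e_{\rm sp}$, this is a Gaussian version of the logistic model of Du and Banerjee (2025). It also allows the mean shifts considered by Rosenfeld et al. (2021).

Let $u=yx$, and denote its law by $N(\mu^e,\Sigma^e)$. With $\ell(z)=\log(1+\mathrm e^{-z})$, the risk is $R^e(v)=\mathbb E^e\ell(v^\top u)$, and $\hat R^e$ is its empirical version. Let $\mathrm{Sp}(S)$ be the space of vectors supported in $S$. The minimizer of $R^e$ on $\mathrm{Sp}(S)$ is
$$
\beta^e_S=2(\Sigma^e_{SS})^{-1}\mu^e_S,
$$
padded with zeros, and $P^e(y\mid x_S)=\sigma(y\,x^\top\beta^e_S)$. The invariant predictor is $\beta^*=(\gamma,0,0)$, with support $S_{\rm inv}\neq\emptyset$.

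Fix a budget $s\ge|S_{\rm inv}|$. A *footprint* is a set of at most $s$ features. It is *clean* if it has no spurious feature, and *correct* if it is clean and contains $S_{\rm inv}$. When $s=|S_{\rm inv}|$, the only correct footprint is $S_{\rm inv}$.

**Assumption 1.** For a constant $\kappa\ge1$, the eigenvalues of each $\Sigma^e$ lie in $[1/\kappa,\kappa]$, $\|\gamma\|\le\kappa$, and $|\zeta^e_j|\le\kappa\min\{1,|\zeta^f_j|\}$ for all $j,e,f$.

**Assumption 2.** For some $\Delta\in(0,1]$, every $|\gamma_j|$ is at least $\Delta$, and $\|\beta^e_S-\beta^f_S\|\ge\Delta$ whenever $e\ne f$ and $S$ is a footprint that is not clean.

Unmarked norms are Euclidean. Assumption 2 makes every footprint with a spurious feature visibly non-invariant in its coefficients.

### 3.2 SPARSE IRM OBJECTIVES

For a footprint $S$ and $v\in\mathrm{Sp}(S)$, the minimax and IRMv1 penalties are
$$
\hat J_1(S,v)=\sum_e\Big[\hat R^e(v)-\inf_{w\in\mathrm{Sp}(S)}\hat R^e(w)\Big],\qquad
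\hat J_2(S,v)=\sum_e\|\nabla_S\hat R^e(v)\|^2 .
$$
The gradient is taken over the selected coordinates, as in Fan et al. (2024) and Feng et al. (2026). For $p\in\{1,2\}$ and a weight $\rho\ge0$, sparse IRM returns a footprint that minimizes
$$
\hat{\mathcal L}_p(S)=\inf_{v\in\mathrm{Sp}(S)}\Big\{\sum_e\hat R^e(v)+\rho\,\hat J_p(S,v)\Big\}.\tag{2}
$$
The *sample complexity* $n_p^*$ is the least $n_0\ge1$ such that, for every $n\ge n_0$, some $\rho$ makes all minimizers correct with probability at least $0.9$.

## 4 THEORETICAL RESULTS

Constants $c,C,C_0$, and those hidden in $O(\cdot)$, depend only on $\kappa$. Throughout, $Q$ is any number with $Q\ge C_0sE/\Delta$, and
$$
L=\log(ndQ),\qquad \bar n=n/L .
$$
We have not optimized the powers of $Q$. All proofs are in the appendices.

### 4.1 THE SAMPLE COMPLEXITY

The risk of $v$ in environment $e$ is governed by the Chernoff exponent
$$
\psi_e(v)=\max_{0\le t\le1}\Big\{t\,v^\top\mu^e-\tfrac{t^2}{2}\,v^\top\Sigma^ev\Big\}.
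$$
Define
$$
\Lambda_0=\max_{\|v\|_0\le s}\ \min_e\psi_e(v),\qquad
\Lambda=\max\Big\{\Lambda_0,\ \max_{|S|\le s}\ \max_f\ \min_{e\ne f}\psi_e(\beta^f_S)\Big\}.\tag{3}
$$
The two terms of $\Lambda$ describe two ways to appear invariant. A predictor can make almost no errors in any environment. Alternatively, it can be exactly optimal in one environment and make almost no errors in the others.

**Theorem 1** (Sufficient sample size). *Let $p\in\{1,2\}$ and $\rho=\bar n/Q^{15}$. If $\bar n\ge Q^{40}\mathrm e^{p\Lambda}$, then with probability at least $1-2/Q$, every minimizer of $\hat{\mathcal L}_p$ is correct.*

**Theorem 2** (Necessary sample size). *Let $p\in\{1,2\}$ and $Q^{66}L^3\le n\le Q^{-20}\mathrm e^{p\Lambda}$. If $p=1$, suppose also that $n\notin(Q^{-20}\mathrm e^{\Lambda_0},\,Q^{23}L\mathrm e^{\Lambda_0})$. With probability at least $1-4/Q$, both of the following hold:*

1. *For every $\rho\ge0$, no minimizer of $\hat{\mathcal L}_p$ is correct.*
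2. *For every $\rho\in[0,n]$, every minimizer contains a spurious feature.*

The endpoints of the excluded interval differ by a polynomial factor, so the exclusion does not affect the exponent.

**Corollary 1.** *With $Q=C_0sE/\Delta$, we have $\log n_p^*=p\Lambda+O(\log(Q\log d))$ for $p=1,2$.*

**Remark 1.** The factor $p$ has a simple explanation. Sampling noise gives the invariant features a penalty of about $1/n$ under either definition. For a confident classifier, the logistic loss and its gradient have comparable size. The best spurious predictor therefore has excess risk about $\mathrm e^{-\Lambda}$, but squared gradient about $\mathrm e^{-2\Lambda}$.

### 4.2 COMPARISON WITH THE INTERPOLATION THRESHOLD

Call the data *sparsely separable* if some $s$-sparse $v$ has $v^\top u>0$ for all $nE$ samples.

**Proposition 2.** *If $n\le Q^{-2}\mathrm e^{\Lambda_0}$, the data are sparsely separable with probability at least $1-1/Q$. If $\bar n\ge Q^{19}\mathrm e^{\Lambda_0}$, they are sparsely separable with probability at most $1/Q$.*

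**Proposition 3.** *Suppose that $\zeta^e=\zeta$ for all $e$, and let $M=\max_{|A|\le s}\|\zeta_A\|^2$.*

*(a) We have $cM\le\Lambda_0\le\Lambda\le4\Lambda_0\le C(M+1)$.*

*(b) Suppose there are at least $s$ spurious features, $\zeta=\zeta_0\mathbf 1$, and $\Sigma^e_{\rm sp}=\alpha_e^2I$ with $\alpha_1>\dots>\alpha_E>0$. Let $\theta=\alpha_2^2/\alpha_1^2$. Then*
$$
\Lambda_0=\frac{s\zeta_0^2}{2\alpha_1^2}+O(1),\qquad
\Lambda=h(\theta)\frac{s\zeta_0^2}{2\alpha_1^2}+O(1),\qquad
h(\theta)=\begin{cases}1/\theta,&\theta\ge1/2,\\ 4(1-\theta),&\theta\le1/2.\end{cases}
$$

For example, take $s$ invariant features with $\gamma_j=s^{-1/2}$, and let $\zeta_0=1$, $E=2$ and $(\alpha_1^2,\alpha_2^2)=(2,1)$. Table 1 lists the resulting thresholds.

Table 1: Sample sizes in the example, up to factors polynomial in $s$ and $\log d$.

| Event | Samples per environment |
|---|---|
| The data stop being sparsely separable | $\mathrm e^{s/4}$ |
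| The minimax penalty succeeds | $\mathrm e^{s/2}$ |
| IRMv1 succeeds | $\mathrm e^{s}$ |
| Either penalty succeeds after screening (Theorem 4) | polynomial |

**Remark 2.** In part (b), only the two noisiest environments affect the exponent. Since $h$ is decreasing, lowering $\alpha_2$ makes these environments more different and yet makes selection harder. For small $\theta$, IRMv1 needs nearly the eighth power of the interpolation threshold. The exponent grows with the budget $s$ even when there is only one invariant feature.

**Remark 3.** Theorem 3 of Feng et al. (2026) concerns the case $p=2$. It requires a weight inversely proportional to the smallest population penalty of a spurious support, and a sample size quadratic in that weight. In the setting of part (b), Lemma 5(b) bounds this penalty by $Q\mathrm e^{-2\Lambda}$. Their condition thus asks for at least $\mathrm e^{4\Lambda}$ samples, up to polynomial factors. In this model, Theorem 1 halves that exponent and Theorem 2 rules out further improvement.

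### 4.3 OPTIMALITY OF THE MINIMAX PENALTY

IRM asks for the best fit among invariant predictors. We formalize a weak consequence of this goal.

A rule that maps the data to a footprint $\hat S$ is *competitive* if it has the following property. Take any laws $P^1,\dots,P^E$ on $\mathbb R^d\times\{\pm1\}$, not necessarily of the form (1). Suppose that a footprint $S$ and a vector $v\in\mathrm{Sp}(S)$ satisfy
$$
P^e(y\mid x_S)=\sigma(y\,v^\top x)\quad\text{for all }e.\tag{4}
$$
Then, with probability at least $1-1/Q$,
$$
\inf_{w\in\mathrm{Sp}(\hat S)}\sum_e\hat R^e(w)\le\sum_e\hat R^e(v)+1/Q .\tag{5}
$$

**Theorem 3** (Lower bound for competitive rules).

*(a) Minimizing $\hat{\mathcal L}_1$ is competitive for every $\rho\in[0,\bar n/Q^2]$.*

*(b) In model (1), if $\bar n\ge Q^{24}$ and $n\le Q^{-20}\mathrm e^{\Lambda}$, every competitive rule selects a spurious feature with probability at least $1-3/Q$.*

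The minimax rule of Theorem 1 is therefore competitive and has the optimal exponent in this class. When $\rho\le\bar n/Q^2$, Theorem 3 also covers the interval excluded from Theorem 2.

### 4.4 RESTORING POLYNOMIAL SAMPLE COMPLEXITY

To escape Theorem 3, a rule must be willing to reject a footprint because it fits too well. Call $S$ *admissible* if
$$
\inf_{w\in\mathrm{Sp}(S)}\hat R^e(w)\ge1/Q\quad\text{for every }e.
$$
The minimax penalty already computes these infima. The screen resembles flooding (Ishida et al., 2020), which keeps a training loss above a fixed level.

**Theorem 4** (Screened sparse IRM). *Let $p\in\{1,2\}$ and $\rho=\bar n/Q^{15}$. If $\bar n\ge Q^{40}$, then with probability at least $1-2/Q$, the footprint $S_{\rm inv}$ is admissible and every minimizer of $\hat{\mathcal L}_p$ among admissible footprints is correct.*

Thus $\mathrm{poly}(s,E,1/\Delta)\log d$ samples suffice. The screen exploits the fact that the invariant features leave noise in the label, which a competitive rule cannot assume.

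## 5 CONCLUSIONS

We have determined the exponent of the sample complexity of sparse IRM in Gaussian classification. Preventing interpolation is not enough for feature selection, and the two standard penalties are not interchangeable. The exponential cost comes from seeking the best-fitting invariant predictor without assuming label noise, and it disappears once that assumption is used.

Our results concern the minimizers of (2), rather than the trajectory of an optimizer. We have not treated norm-constrained objectives, learned representations, or the version of IRMv1 with a scalar classifier. Sharp polynomial factors also remain open.

## A BACKGROUND AND PRELIMINARIES

### A.1 DEFINITIONS AND SETUP

The constants $c,C$ may change between occurrences. We choose $C_0$ last, so that inequalities such as $CsE\le Q$ hold for all of them.

In this appendix, $S$ is any set with $|S|\le2s$, and all predictors lie in $\mathrm{Sp}(S)$. Define
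$$
T^e_S=(\mu_S^e)^\top(\Sigma^e_{SS})^{-1}\mu_S^e,\qquad B_S=\{v\in\mathrm{Sp}(S):\|v\|\le2Q^2\}.
$$
When $e$ and $S$ are fixed, we omit them, work in $\mathbb R^S$, and write $\|v\|_\Sigma^2=v^\top\Sigma v$. By Assumption 1, each of $\|\mu\|$, $\|\beta\|$ and $\sqrt T$ is at most $C\sqrt s$. If $S$ has no spurious feature, each is at most $C$.

### A.2 POPULATION BOUNDS

**Lemma 4** (Geometry of the exponent).

*(a) $0\le\psi(v)\le T/2=\psi(\beta)$, and $|\psi(v)-\psi(v')|\le Q\|v-v'\|$.*

*(b) If $\|v\|_\Sigma\ge\sqrt T$, then $\psi(av)=\psi(v)$ for all $a\ge1$.*

*(c) If $v'$ lies on the segment from $\beta$ to $v$ and $\|v'-\beta\|=Q^2$, then $\psi(v')\le\psi(v)+1$.*

*Proof.* Completing the square gives $\psi(v)=(T-D(v)^2)/2$, where $D(v)$ is the $\Sigma$-distance from $\beta/2$ to the segment $[0,v]$. We have $D\le\|\beta/2\|_\Sigma=\sqrt T$ and $D(\beta)=0$, and $D$ is 1-Lipschitz in $\|\cdot\|_\Sigma$. This proves (a).

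The projection of $\beta/2$ onto a closed convex set containing $0$ has $\Sigma$-norm at most $\sqrt T$. This proves (b).

For (c), write $v'=av+(1-a)\beta$, and let $tv'$ be the projection of $\beta/2$ onto $[0,v']$. Then $t\le\sqrt T/\|v'\|_\Sigma$. Since $tav\in[0,v]$, we get $D(v)\le D(v')+t\|\beta\|_\Sigma$. Hence $\psi(v')-\psi(v)\le2T^{3/2}/\|v'\|_\Sigma\le Cs^{3/2}/Q^2\le1$. □

By (a) and (b), the maximum defining $\Lambda_0$ is attained at a vector of norm at most $C\sqrt s$. Part (a) also gives $\Lambda\le Cs$.

**Lemma 5** (Size and relative growth of the risk).

*(a) $R(v)\ge c\,\mathrm e^{-\psi(v)}/(1+\|v\|)$.*

*(b) With $K=C(1+\sqrt s\|v\|)$, for all integers $q\ge1$,*
$$
\mathbb E\,\ell(v^\top u)^q\le q!\,K^q\mathrm e^{-\psi(v)},\qquad
\mathbb E\big[|\ell'(v^\top u)|\,\|u_S\|\big]\le C\sqrt s\,\mathrm e^{-\psi(v)}.
$$

*(c) $R(\beta)\le\mathrm e^{-T/2}$. If $r\in(0,1]$ and $\|v-\beta\|\ge r$, then $R(\beta)\le(1-r^2/Q^2)R(v)$.*

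*Proof.* Parts (a) and (b) are immediate for $v=0$. Otherwise let $z=v^\top u\sim N(m,\omega^2)$. The maximizer in $\psi(v)$ is $t=\min\{1,m_+/\omega^2\}$. Let $\mathbb E'$ denote expectation after tilting by the density $\mathrm e^{\psi(v)-tz}$. Under the tilt, $u_S\sim N(\mu-t\Sigma v,\Sigma)$ and $z\sim N(m-t\omega^2,\omega^2)$.

(a) Since $\ell(z)\ge(\log2)\min\{1,\mathrm e^{-z}\}$,
$$
R(v)\ge(\log 2)\,\mathrm e^{-\psi(v)}\,\mathbb E'\min\{\mathrm e^{tz},\mathrm e^{-(1-t)z}\}.
$$
If $t\in\{0,1\}$, the minimum equals $1$ with probability at least $1/2$. Otherwise $z$ is centered under the tilt. The event $|z|\le1$ then has probability at least $c/(1+\omega)$, and on it the minimum is at least $\mathrm e^{-1}$.

(b) We have $\ell(z)^q\le(1+z_-)^q\mathrm e^{-tz}$ and $|\ell'(z)|\le\mathrm e^{-tz}$. Under the tilt, $z_-\le|m|+\omega|Z|$ for a standard normal $Z$, which gives the first bound. The second follows from $\|\mu-t\Sigma v\|\le\sqrt\kappa\,D(v)\le C\sqrt s$.

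(c) The inequality $\ell(z)\le\mathrm e^{-z/2}$ gives $R(\beta)\le\mathrm e^{-T/2}$. Next, let $g\sim N(0,\Sigma)$, $a=\beta^\top g$ and $b=v^\top g$. The law of $u_S$ has density $\mathrm e^{a/2-T/2}$ with respect to that of $g$. Averaging over $g$ and $-g$ yields
$$
R(v)=\mathrm e^{-T/2}\,\mathbb E\Big[\cosh(a/2)\big(\sigma(a)\ell(b)+\sigma(-a)\ell(-b)\big)\Big].
$$
The inner factor is a Bernoulli cross-entropy. Subtracting the case $v=\beta$ and applying Pinsker's inequality gives
$$
R(v)-R(\beta)\ge2\mathrm e^{-T/2}\,\mathbb E(\sigma(a)-\sigma(b))^2 .
$$

Put $B=\max\{1,2\sqrt T\}$ and $\delta=r/\sqrt\kappa$. The standard deviation of $a$ is at most $B$, and that of $b-a$ is at least $\delta$. Therefore
$$
P(|a|\le1)\ge0.48/B,\qquad P\big(|b-a|<\delta/(4B)\big)\le0.2/B .
$$
With probability at least $1/(4B)$, we thus have $|\sigma(a)-\sigma(b)|\ge\sigma'(2)\delta/(4B)$. It follows that
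$$
R(v)-R(\beta)\ge cr^2s^{-3/2}\mathrm e^{-T/2}\ge(2r^2/Q^2)R(\beta).
$$
The claim follows because $(1+2\eta)^{-1}\le1-\eta$ for $0\le\eta\le1/2$. □

### A.3 EMPIRICAL BOUNDS

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). Suppose $\mathbb E|X|^q\le\frac{q!}{2}\nu b^{q-2}$ for all integers $q\ge2$. Then the mean of $n$ independent copies of $X$ is within $\sqrt{2\nu x/n}+bx/n$ of $\mathbb EX$, except with probability $2\mathrm e^{-x}$.

**Lemma 6** (Relative concentration). *Let $\bar n\ge Q$. There is an event $\Omega$, of probability at least $1-1/Q$, on which the following hold for all $e$, $|S|\le2s$ and $v\in B_S$:*

*(a) $|\hat R^e(v)-R^e(v)|\le\varepsilon R^e(v)+Q^{11}/(\varepsilon\bar n)$ for all $\varepsilon\in(0,1]$.*

*(b) Every entry of $\nabla_S^2\hat R^e(v)-\nabla^2_SR^e(v)$ has magnitude at most $Q/\sqrt{\bar n}$.*

*Proof.* Fix $e$, $S$ and $v\in B_S$, and take $x=QL$. Lemma 5 gives $K\le Q^3$ and $\mathrm e^{-\psi(v)}\le Q^3R(v)$. Bernstein's inequality therefore applies to $\ell(v^\top u)$ with $\nu=2Q^9R(v)$ and $b=Q^3$. The resulting deviation is at most
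$$
2\sqrt{Q^{10}R(v)/\bar n}+Q^4/\bar n\le\varepsilon R(v)+2Q^{10}/(\varepsilon\bar n).
$$
A Hessian entry is an average of terms $\ell''(v^\top u)u_ju_l$. For these we may take $\nu,b\le C$, and the deviation is at most $C\sqrt{Q/\bar n}$.

All these summands are $(1+\|u\|^3)$-Lipschitz in $v$. By Markov's inequality, the empirical and population means of $1+\|u\|^3$ are at most $Q^3d^2$ in every environment, except with probability $Q^{-2}$.

Cover each $B_S$ by a net of mesh $1/(nQ^3d^2)$. The nets have at most $\mathrm e^{CsL}$ points in total, so the union bound over them costs $2E(1+4s^2)\mathrm e^{CsL-QL}\le Q^{-2}$. Moving to the nearest net point changes each mean by at most $1/n$, which the stated bounds absorb. □

The next lemma bounds both penalties from below. It remains valid when the data of environment $e$ are separable.

**Lemma 7** (Empirical growth). *Work on $\Omega$. Let $r\in(0,1]$, $\lambda\ge0$ and $\bar n\ge Q^{19}r^{-4}\mathrm e^{\lambda}$. If $v\in\mathrm{Sp}(S)$ satisfies $\|v-\beta^e_S\|\ge r$ and $\psi_e(v)\le\lambda$, then*
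$$
\hat R^e(v)-\hat R^e(\beta^e_S)\ge r^2Q^{-8}\mathrm e^{-\lambda}\,\|v-\beta^e_S\|.\tag{6}
$$
*Consequently, $\hat J_p(S,v)\ge r^4Q^{-16}\mathrm e^{-p\lambda}$ for $p=1,2$.*

*Proof.* Set $v'=v$ if $\|v-\beta\|\le Q^2$. Otherwise, let $v'$ be the point of the segment from $\beta$ to $v$ at distance $Q^2$ from $\beta$. Then $v',\beta\in B_S$. Lemmas 4(c) and 5(a) give $R(v')\ge Q^{-3}\mathrm e^{-\lambda}$.

Put $\eta=r^2/Q^2$. By Lemma 5(c), and Lemma 6(a) with $\varepsilon=\eta/4$,
$$
\hat R(v')-\hat R(\beta)\ge\frac\eta2R(v')-\frac{8Q^{11}}{\eta\bar n}\ge\frac\eta4R(v')\ge\frac{r^2\mathrm e^{-\lambda}}{4Q^5}.
$$
Divide by $\|v'-\beta\|\le Q^2$. The difference quotients of a convex function are nondecreasing along rays from $\beta$, so (6) follows.

The left side of (6) is at most $\hat J_1(S,v)$. By convexity, it is also at most $\|\nabla_S\hat R(v)\|\,\|v-\beta\|$. These two facts give the penalty bounds. □

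**Lemma 8** (Clean footprints). *There is $c_1>0$, depending only on $\kappa$, such that the following hold on $\Omega$ when $\bar n\ge Q^{24}$. For every $e$, every clean footprint $S$ and every $v\in\mathrm{Sp}(S)$:*

*(a) $\hat R^e(v)\ge c_1$ and $\hat R^e(\beta^*)\le1$.*

*(b) If $S$ is not correct, then $\hat R^e(v)\ge\hat R^e(\beta^*)+Q^{-12}$.*

*Proof.* On $S\cup S_{\rm inv}$, the population minimizer is $\beta^*$ and $\psi_e\le C$. If $\|v-\beta^*\|\ge1/Q$, Lemma 7 with $r=1/Q$ and $\lambda=\log Q$ gives $\hat R^e(v)\ge\hat R^e(\beta^*)+Q^{-12}$. This proves (b), since omitting an invariant feature forces $\|v-\beta^*\|\ge\Delta$.

It also reduces the lower bound in (a) to the case $\|v-\beta^*\|\le1/Q$. There, Lemma 5(a) gives $R^e(v)\ge c$. We also have $R^e(\beta^*)\le R^e(0)=\log2$. Both parts of (a) now follow from Lemma 6(a) with $\varepsilon=1/4$. □

## B PROOF OF THEOREMS 1 AND 4 (UPPER BOUNDS)

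We first bound the penalty of an exactly invariant predictor. The proof is a standard use of the maximized-likelihood sum of Shtarkov (1987).

**Lemma 9.** *For arbitrary laws satisfying (4), $\hat J_1(S,v)\le Q/\bar n$ with probability at least $1-1/Q$.*

*Proof.* Condition on the coordinates in $S$ of all samples. In one environment, let $P_w(\mathbf y)=\prod_i\sigma(y_iw^\top x_i)$. By (4),
$$
\mathbb E\exp\Big(n\Big[\hat R^e(v)-\inf_{w\in\mathrm{Sp}(S)}\hat R^e(w)\Big]\Big)=\sum_{\mathbf y\in\{\pm1\}^n}\ \sup_{w\in\mathrm{Sp}(S)}P_w(\mathbf y).
$$
The conditions $\sigma(w^\top x_i)\ge l/n$, for $1\le i\le n$ and $1\le l<n$, are $N=n(n-1)$ affine inequalities in at most $s$ variables. Their truth values partition $\mathrm{Sp}(S)$ into at most $\sum_{i\le s}\binom Ni\le n^{2s}$ cells.

Within a cell, each $\sigma(w^\top x_i)$ varies by at most $1/n$. The sum over $\mathbf y$ of the supremum over that cell is therefore at most $(1+1/n)^n\le3$.

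Independence of the environments gives $\mathbb E\,\mathrm e^{n\hat J_1}\le(3n^{2s})^E$. By Markov's inequality, $n\hat J_1\le E\log(3n^{2s})+\log Q\le QL$, except with probability $1/Q$. □

### B.1 THE COMMON COMPARISON

The gradient $\nabla_{S_{\rm inv}}\hat R^e(\beta^*)$ has mean zero, so $\mathbb E\hat J_2(S_{\rm inv},\beta^*)\le CsE/n$. Using Lemma 9 for $p=1$ and Markov's inequality for $p=2$, we have $\hat J_p(S_{\rm inv},\beta^*)\le Q^2/\bar n$, except with probability $1/Q$.

Work on the intersection of this event with $\Omega$. Since $\rho=\bar n/Q^{15}$,
$$
\hat{\mathcal L}_p(S_{\rm inv})\le\sum_e\hat R^e(\beta^*)+Q^{-13}\le E+1<Q .
$$
By Lemma 8(b), every clean footprint that is not correct has a larger objective. It remains to show that
$$
\rho\,\hat J_p(S,v)\ge Q\tag{7}
$$
for every candidate $S$ that is not clean and every $v\in\mathrm{Sp}(S)$.

### B.2 PROOF OF THEOREM 1

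Fix such a pair $(S,v)$. We claim that some environment $e$ satisfies both $\|v-\beta^e_S\|\ge1/Q$ and $\psi_e(v)\le\Lambda+1$.

If $v$ is at distance at least $1/Q$ from every $\beta^f_S$, the definition of $\Lambda_0$ supplies such an $e$. Otherwise, $\|v-\beta_S^f\|<1/Q$ for some $f$. By (3), some $e\ne f$ has $\psi_e(\beta^f_S)\le\Lambda$. Lemma 4(a) then gives $\psi_e(v)\le\Lambda+1$, and Assumption 2 gives $\|v-\beta^e_S\|\ge\Delta-1/Q\ge1/Q$. This proves the claim.

Lemma 7 with $r=1/Q$ and $\lambda=\Lambda+1$ yields $\hat J_p(S,v)\ge Q^{-21}\mathrm e^{-p\Lambda}$. Since $\rho\ge Q^{25}\mathrm e^{p\Lambda}$, (7) holds. □

### B.3 PROOF OF THEOREM 4

The footprint $S_{\rm inv}$ is admissible by Lemma 8(a). Let $S$ be admissible and not clean. For every $e$, Lemma 6(a) with $\varepsilon=1$ and Lemma 5(c) give
$$
1/Q\le\hat R^e(\beta^e_S)\le2\mathrm e^{-T^e_S/2}+Q^{11}/\bar n .
$$
Hence $\psi_e\le T^e_S/2\le\log(4Q)$ on $\mathrm{Sp}(S)$.

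By Assumption 2, every $v\in\mathrm{Sp}(S)$ is at distance at least $\Delta/2\ge1/Q$ from some $\beta^e_S$. Lemma 7 with $r=1/Q$ and $\lambda=\log(4Q)$ yields $\hat J_p(S,v)\ge Q^{-23}$. Since $\rho\ge Q^{25}$, (7) holds. □

## C PROOF OF THEOREMS 2 AND 3 (LOWER BOUNDS)

### C.1 CORRECT FOOTPRINTS AND THEIR COMPETITOR

**Lemma 10** (Penalty from sampling noise). *Let $n\ge Q^{36}L^3$. On $\Omega$, outside an event of probability $2/Q$, we have $\hat J_p(S,v)\ge Q^{-7}/n$ for both $p$, every correct $S$ and every $v\in\mathrm{Sp}(S)$.*

*Proof.* Put $r=Q^{-4}L^{-1/2}$. If $\|v-\beta^*\|\ge r$, Lemma 7 with $\lambda=\log Q$ gives $\hat J_p\ge Q^{-34}L^{-2}\ge1/n$. It remains to treat $\|v-\beta^*\|<r$.

Fix $j\in S_{\rm inv}$ and let $F(v)=\partial_j\hat R^1(v)-\partial_j\hat R^2(v)$. Then $F(\beta^*)$ is an average of $n$ independent, identically distributed, centered variables with third absolute moment at most $C$. Their variance is $2\,\mathbb E[\ell'(u^\top\beta^*)^2u_j^2]$. This is at least $c$, because $|u^\top\beta^*|\le C$ and $|u_j|\ge c$ hold together with probability at least $1/2$. The Berry–Esseen theorem gives
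$$
P\big(|F(\beta^*)|\le Q^{-2}n^{-1/2}\big)\le CQ^{-2}+Cn^{-1/2}\le1/Q .
$$
By Markov's inequality, the empirical mean of $u_j^2$ exceeds $Q^2$ in environment 1 or 2 with probability at most $1/Q$. We discard these two events.

For a correct $S$, the functions $R^1$ and $R^2$ agree on $\mathrm{Sp}(S)$. Lemma 6(b) therefore bounds $\|\nabla_SF\|$ on $B_S$ by $2\sqrt s\,Q/\sqrt{\bar n}\le\frac12Q^2\sqrt{L/n}$. For $\|v-\beta^*\|<r$, it follows that $|F(v)|\ge\frac12Q^{-2}n^{-1/2}$. So some $e\in\{1,2\}$ has
$$
|\partial_j\hat R^e(v)|^2\ge Q^{-4}/(16n).
$$
This proves the claim for $p=2$. For $p=1$, note that $\partial_j^2\hat R^e\le Q^2$ everywhere. A step in coordinate $j$ therefore lowers $\hat R^e$ by at least $|\partial_j\hat R^e(v)|^2/(2Q^2)\ge Q^{-7}/n$. □

**Lemma 11** (The competing predictor). *There are a footprint $S_0$ and a vector $v_0\in\mathrm{Sp}(S_0)$, with $\|v_0\|\le C\sqrt s$, that have the following properties.*

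*(a) If $\Lambda=\Lambda_0$, then $\psi_e(v_0)\ge\Lambda$ for all $e$.*

*(b) If $\Lambda>\Lambda_0$, there is an $f$ with $v_0=\beta^f_{S_0}$, $T^f_{S_0}/2\le\Lambda_0$, and $\psi_e(v_0)\ge\Lambda$ for all $e\ne f$.*

*(c) If $\mathrm e^\Lambda\ge Q^{10}$ and $\bar n\ge Q^{24}$, then $\sum_e\hat R^e(v_0)\le c_1/3$ on $\Omega$.*

*Proof.* Take a maximizer of the first term in (3) in case (a), and of the second term in case (b). In case (b), $\min_e\psi_e(v_0)\le\Lambda_0<\Lambda$. This minimum is thus attained at $f$, where it equals $T^f_{S_0}/2$.

For (c), Lemma 5(b) gives $R^e(v_0)\le Q^2\mathrm e^{-\Lambda}\le Q^{-8}$ whenever $\psi_e(v_0)\ge\Lambda$. In case (b), Assumption 1 gives $T^f_{S_0}\ge\kappa^{-4}T^e_{S_0}\ge2\kappa^{-4}\Lambda$ for any $e\ne f$. Hence $R^f(v_0)\le Q^{-10/\kappa^4}$ by Lemma 5(c). For large $C_0$, the population risks sum to at most $c_1/8$. Now apply Lemma 6(a) with $\varepsilon=1$. □

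### C.2 PROOF OF THEOREM 2

We show that on $\Omega$, outside an event of probability $1/Q$, some footprint $S$ and some $v\in\mathrm{Sp}(S)$ satisfy
$$
\sum_e\hat R^e(v)\le c_1/2,\qquad\hat J_p(S,v)\le Q^{-12}/n .\tag{8}
$$
This suffices. By Lemmas 8 and 10, every correct footprint has objective at least $c_1+\rho Q^{-7}/n$, which exceeds that of $S$ for every $\rho\ge0$. If $\rho\le n$, then $\hat{\mathcal L}_p(S)<c_1$, so $S$ also beats every clean footprint. The discarded events have total probability at most $4/Q$.

Define $G^e(v)=\hat R^e(v)+\|\nabla_S\hat R^e(v)\|$. Environment $e$ contributes at most $G^e(v)^p$ to $\hat J_p(S,v)$. For a fixed $v$ with $\|v\|\le Q$, Lemma 5(b) gives
$$
\mathbb E\,G^e(v)\le Q^2\mathrm e^{-\psi_e(v)}.\tag{9}
$$

**Case 1: $n\le Q^{-20}\mathrm e^{p\Lambda_0}$.** Take $v$ attaining $\Lambda_0$ with $\|v\|\le Q$, and let $S$ be its support. By (9) and Markov's inequality, $\sum_eG^e(v)\le Q^4\mathrm e^{-\Lambda_0}$, except with probability $1/Q$. Then $(\sum_eG^e(v))^p\le Q^{-12}/n$, which implies (8).

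**Case 2: $n>Q^{-20}\mathrm e^{p\Lambda_0}$.** The upper bound on $n$ forces $\Lambda>\Lambda_0$ and $\mathrm e^\Lambda\ge Q^{10}$. We also have $\bar n\ge Q^{23}\mathrm e^{\Lambda_0}$. For $p=1$, this follows from the excluded interval. For $p=2$, it follows from $\mathrm e^{\Lambda_0}<Q^{10}\sqrt n$ and $\sqrt n\ge Q^{33}L$.

Take $S=S_0$, $v_0$ and $f$ from Lemma 11(b). Let $v$ minimize $\hat R^f$ over the closed ball of radius $1/Q$ around $v_0$ in $\mathrm{Sp}(S)$. This minimizer is almost surely unique, and it depends only on the data of environment $f$.

We have $\psi_f\le T_S^f/2\le\Lambda_0$ on $\mathrm{Sp}(S)$. On $\Omega$, Lemma 7 thus gives $\hat R^f(w)>\hat R^f(v_0)$ for every $w\in\mathrm{Sp}(S)$ with $\|w-v_0\|\ge1/Q$. So $v$ minimizes $\hat R^f$ on all of $\mathrm{Sp}(S)$, and environment $f$ contributes zero to both penalties.

For $e\ne f$, Lemma 4(a) gives $\psi_e(v)\ge\Lambda-1$. Apply (9) conditionally on the data of environment $f$. Except with probability $1/Q$, we obtain $\sum_{e\ne f}G^e(v)\le Q^4\mathrm e^{-\Lambda}$. Therefore
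$$
\hat J_p(S,v)\le Q^8\mathrm e^{-p\Lambda}\le Q^{-12}/n,\qquad
\sum_e\hat R^e(v)\le\hat R^f(v_0)+Q^{-6}\le c_1/2,
$$
where the last step uses Lemma 11(c). This proves (8). □

### C.3 PROOF OF THEOREM 3

(a) The penalty is nonnegative, so the left side of (5) is at most
$$
\hat{\mathcal L}_1(\hat S)\le\sum_e\hat R^e(v)+\rho\,\hat J_1(S,v).
$$
By Lemma 9, the last term is at most $1/Q$ with probability at least $1-1/Q$.

(b) We use Le Cam's two-point method. Let $P^e$ be the laws in (1), and take $(S_0,v_0)$ from Lemma 11. Define a second law $\tilde P^e$ in three steps:

1. Draw $x_{S_0}$ from its marginal under $P^e$.
2. Draw $y$ with probabilities $\sigma(y\,v_0^\top x)$.
3. Draw the other features from their conditional law under $P^e$, given $(x_{S_0},y)$.

The pair $(S_0,v_0)$ satisfies (4) under these laws. Only the second step differs from $P^e$, so
$$
\mathrm{KL}(P^e\,\|\,\tilde P^e)=R^e(v_0)-R^e(\beta^e_{S_0})\le Q^2\mathrm e^{-\Lambda}.
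$$
For the inequality, either $v_0=\beta^e_{S_0}$, or $\psi_e(v_0)\ge\Lambda$ and Lemma 5(b) applies.

The divergence between the laws of the full samples is at most $nEQ^2\mathrm e^{-\Lambda}\le Q^{-17}$. By Pinsker's inequality, their total variation distance is at most $1/Q$. A competitive rule therefore satisfies (5) with $v=v_0$ under the original laws, with probability at least $1-2/Q$.

On $\Omega$, the right side of (5) is less than $c_1$ by Lemma 11(c). By Lemma 8(a), $\hat S$ cannot then be clean. □

## D REMAINING PROOFS

### D.1 PROOF OF COROLLARY 1

Let $A=Q^{40}\mathrm e^{p\Lambda}$. Every $n\ge4A\log(AdQ)$ has $\bar n\ge A$. Since $\Lambda\le Cs$, Theorem 1 gives the upper bound on $\log n_p^*$.

For the lower bound, put $W=(Q\log d)^{80}$. There is nothing to prove if $\mathrm e^{p\Lambda}\le W^4$. Otherwise, consider $n_i=\lfloor\mathrm e^{p\Lambda}/W^i\rfloor$ for $i=1,2$. Both values have $L\le Q\log d$ and satisfy $Q^{66}L^3\le n_i\le Q^{-20}\mathrm e^{p\Lambda}$.

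Their ratio is at least $W/2>Q^{44}\log d$, so at most one of them lies in the interval excluded from Theorem 2. At the other, every weight fails with probability at least $1-4/Q$. Hence $n_p^*>n_2$. □

### D.2 PROOF OF PROPOSITION 2

Let $v$ attain $\Lambda_0$. Chernoff's bound gives $P^e(v^\top u\le0)\le\mathrm e^{-\Lambda_0}$ for every $e$. A union bound over the $nE$ samples proves the first claim.

For the second, work on $\Omega$ and suppose that an $s$-sparse $v$, with support $S$, separates the data. Then $\hat R^e(av)\le\log2$ for all $e$ and all $a>0$. For each $a$, some $e$ has $\psi_e(av)\le\Lambda_0$. When $a$ is large, Lemma 7 with $r=1$ gives $\hat R^e(av)\ge Q^{-8}\mathrm e^{-\Lambda_0}\|av-\beta^e_S\|>\log2$, a contradiction. □

### D.3 PROOF OF PROPOSITION 3

(a) Let $A$ attain $M$. Taking $v=\zeta_A/\kappa$ and $t=1$ gives $\Lambda_0\ge M/(2\kappa)$. Lemma 4(a) gives $\Lambda_0\le C(M+1)$. If $\Lambda>\Lambda_0$, use Lemma 11(b). The mean $\mu$ is common to all environments, so for $e\ne f$,
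$$
\Lambda\le\psi_e(v_0)\le\mu^\top v_0=2T^f_{S_0}\le4\Lambda_0 .
$$

(b) Write $a=\zeta_0^2/(2\alpha_1^2)$. Every footprint has $T^1_S/2\le sa+C$. This bounds $\Lambda_0$, and it also bounds each term of (3) with $f\ne1$.

Now let $S$ contain $m$ spurious features, and put $\theta_e=\alpha_e^2/\alpha_1^2$. In the expression maximized by $\psi_e(\beta^1_S)$, the spurious block contributes $4ma(t-\theta_et^2)$. The invariant block contributes $2T^1_{S\cap S_{\rm inv}}(t-t^2)$, which lies in $[0,C]$. Since $4\max_{0\le t\le1}(t-\theta t^2)=h(\theta)$,
$$
ma\,h(\theta_e)\le\psi_e(\beta_S^1)\le ma\,h(\theta_e)+C .
$$
The function $h$ is decreasing and $h(1)=1$. Taking $m=s$ therefore gives $\Lambda_0\ge sa$. Minimizing over $e\ne1$ and maximizing over $S$ gives $\Lambda=sa\,h(\theta_2)+O(1)$. □
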